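\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb E}
\newcommand{\hp}{\widehat p}
\newcommand{\oZ}{\overline Z}
\newcommand{\uZ}{\underline Z}
\newcommand{\oU}{\overline U}
\newcommand{\uU}{\underline U}

\title{A Short Proof of the Sample Complexity Bound for\\ Entropic Best Policy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Essakine and Vernade showed that their algorithm \textsc{Entropic-BPI} finds a near-optimal policy for the entropic risk measure in a number of episodes whose leading term grows like $e^{|\beta|G_{\max}}$. Here $\beta$ is the risk parameter and $G_{\max}$ is the largest possible return. We give a short proof of this theorem, with an explicit bound for every accuracy. After a rescaling, one argument covers both signs of $\beta$. The triangle inequality moves means and variances between the true and empirical kernels, and a single induction proves correctness. The stopping time is bounded by a dichotomy: either the algorithm stops, or its next episode spends, in expectation, a fixed part of a limited exploration budget. The only learning-theoretic tools we quote are the inequalities of Ville and Freedman.
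\end{abstract}

\section{Introduction}

In risk-sensitive Reinforcement Learning (RL), a policy is judged by more than its mean return. The entropic risk measure \citep{HM72} scores a return $R$ by $\beta^{-1}\log\E e^{\beta R}$, which favors rare gains when $\beta>0$ and guards against rare losses when $\beta<0$. It can be optimized by dynamic programming, but learning it is expensive, because unlikely trajectories can carry most of the objective.

\citet{EV26} determined this cost for episodic Markov Decision Processes (MDPs). Their main result, Theorem~4 of their paper, bounds the number of episodes used by an algorithm called \textsc{Entropic-BPI}. The proof adapts the risk-neutral analysis of \citet{Men21} and is carried out once for each sign of $\beta$. It builds an auxiliary value function that mixes the true and empirical dynamics. It then sums the certificates over episodes, passes to pseudo-counts and solves an implicit inequality for the stopping time.

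We prove the same bound without these steps. The simplifications are the following:
\begin{itemize}
\item \textbf{One interval.} We track the diameter of a set containing the two confidence bounds, the optimal value and the value of the current policy. The certificate recursion bounds this diameter directly, whatever the sign of $\beta$. This replaces five lemmas for each sign and removes the auxiliary value function.
\item \textbf{One comparison.} The triangle inequality for $\sqrt p$ and $\sqrt{\hp}$ replaces the KL--Bernstein inequality and both variance transportation lemmas.
\item \textbf{Stop or explore.} We fix a number $m$ and charge $\min\{1,m/n\}$ for visiting a state--action pair already seen $n$ times. Every episode before stopping has a large expected charge, while the total charge is bounded on every run by a harmonic sum.
\end{itemize}
The printed description of the algorithm needs a few corrections before either proof applies. They are listed in Section~\ref{sec:alg}.

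\section{Episodic Reinforcement Learning with Entropic Risk}

The MDP has $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known and the kernels $p_h(\cdot\mid s,a)$ are not. In each episode the learner picks a deterministic policy $\pi=(\pi_h)_{h\le H}$ and observes one trajectory. For a probability vector $q$ and a function $f$ on states, $qf$ and $\sigma_q(f)$ denote the mean and standard deviation of $f$ under $q$.

\paragraph{Value functions.}
Fix $\beta\ne0$. Let $V_h^\pi(s)=\beta^{-1}\log\E^\pi[\exp(\beta\sum_{i\ge h}r_i(s_i,a_i))\mid s_h=s]$ and $V_h^\star=\max_\pi V_h^\pi$. With $\beta_+=\max\{\beta,0\}$, put
\[
\gamma_h(s,a)=e^{\beta r_h(s,a)-\beta_+}\in[e^{-|\beta|},1],
\qquad
Z_h^\pi(s)=e^{\beta V_h^\pi(s)-\beta_+(H-h+1)},
\]
and define $Z_h^\star$ from $V_h^\star$ in the same way. Write $\opt$ for $\max$ if $\beta>0$ and for $\min$ if $\beta<0$. The exponential Bellman equations \citep{HM72,Fei21} become
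\[
U_h^\pi=\gamma_h\,p_hZ_{h+1}^\pi,\quad Z_h^\pi(s)=U_h^\pi(s,\pi_h(s)),
\qquad
U_h^\star=\gamma_h\,p_hZ_{h+1}^\star,\quad Z_h^\star(s)=\opt_aU_h^\star(s,a),
\]
with terminal value $1$. For either sign, all stage-$h$ values lie in $I_h=[e^{-|\beta|(H-h+1)},1]$.

\paragraph{Empirical MDP.}
After $t$ episodes, $n_h^t(s,a)$ counts the visits to $(s,a)$ at stage $h$. The vector $\hp_h^{\,t}(\cdot\mid s,a)$ is the empirical law of the next state, taken uniform if there was no visit.

\paragraph{Best policy identification.}
An algorithm stops after $\tau$ episodes and returns a policy $\widehat\pi$. It is $(\varepsilon,\delta)$-PAC if $V_1^\star(s_1)-V_1^{\widehat\pi}(s_1)\le\varepsilon$ with probability at least $1-\delta$. Let $G_{\max}\le H$ be the largest return that has positive probability under some policy. We use the abbreviations
\[
\eta=1-e^{-|\beta|\varepsilon},\qquad
\Lambda=e^{|\beta|H},\qquad
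K=\frac{(e^{|\beta|G_{\max}}-1)^2}{e^{|\beta|G_{\max}}}\le\Lambda,\qquad
L=\log\frac{3SAH}{\delta}.
\]

\paragraph{Prior bounds.}
For discounted MDPs with a generative model, \citet{MT25} proved upper and lower bounds whose exponents differ by a factor of two. \citet{BMT26} closed that gap. In the episodic forward model, \citet[Theorem~3]{EV26} give a lower bound of order $KSAH\eta^{-2}\log(1/\delta)$ for small $\varepsilon$, which their Theorem~4 matches up to logarithmic factors. We know of no other proof of that theorem. For the risk-neutral problem, see \citet{Dann19}, \citet{Men21}, \citet{LO25} and \citet{Zam26}.

\paragraph{Prior techniques.}
Our proof draws on several known ideas. \citet{Dann19} enclose the optimal value and the value of the played policy in one interval. Hellinger comparisons of means and variances appear in \citet{Fos21} and \citet{Wang24}. \citet{LO25} split a Bernstein term into a variance and a $1/n$ term, with a weight tuned to $\varepsilon$. Our dichotomy is a weighted form of the explore-or-exploit argument of \citet{KS02}. From \citet{Azar17} we keep the factors $1+1/H$ and the law of total variance. The bound \eqref{eq:var} on the variance of the exponentiated return is due to \citet{EV26}, and we reprove it below.

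\section{Algorithm and Upper Bound}\label{sec:alg}

We recall \textsc{Entropic-BPI} in the rescaled variables, omitting the episode index $t$. The exploration rates are
\[
\alpha(n)=L+S\log(8e(n+1)),\qquad \alpha^\star(n)=L+\log(8e(n+1)).
\]
Let $B_h=1$ if $\beta>0$ and $B_h=1-e^{\beta(H-h)}$ if $\beta<0$. In both cases $B_h$ lies between the length of $I_{h+1}$ and $1$.

\paragraph{Confidence bounds.}
The algorithm computes bounds $\uZ_h$ and $\oZ_h$, starting from $\uZ_{H+1}=\oZ_{H+1}=1$. Let $Z^\circ$ be the optimistic one, namely $\oZ$ if $\beta>0$ and $\uZ$ if $\beta<0$. At a pair $(s,a)$ with count $n$, set
\begin{gather}
b_h=\sqrt{\frac{8\alpha^\star(n)}{n}}\;\sigma_{\hp_h}(Z^\circ_{h+1})+(4H+5)B_h\frac{\alpha(n)}{n},
\qquad
c_h=b_h+\frac1H\hp_h(\oZ_{h+1}-\uZ_{h+1}),\label{eq:bonus}\\
\oU_h=\min\bigl\{1,\ \gamma_h(\hp_h\oZ_{h+1}+c_h)\bigr\},
\qquad
\uU_h=\max\bigl\{\min I_h,\ \gamma_h(\hp_h\uZ_{h+1}-c_h)\bigr\},\notag
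\end{gather}
with $b_h=+\infty$ if $n=0$. Then $\oZ_h(s)=\opt_a\oU_h(s,a)$ and $\uZ_h(s)=\opt_a\uU_h(s,a)$. The greedy action $\pi_h(s)$ attains the optimum that defines $Z_h^\circ(s)$.

\paragraph{Certificate and stopping rule.}
Let $G_{H+1}=0$ and
\[
G_h(s)=\min\Bigl\{1,\ \gamma_h\Bigl(3b_h+\bigl(1+\tfrac3H\bigr)\hp_hG_{h+1}\Bigr)\Bigr\},
\qquad\text{evaluated at }(s,\pi_h(s)).
\]
If $G_1(s_1)\le\eta Z_1^\circ(s_1)$, the algorithm stops and returns $\pi$. Otherwise it plays $\pi$ for one episode and repeats the computation. It does not use $G_{\max}$.

\paragraph{Corrections to the printed formulas.}
We have corrected the stage indices, so that backups use stage $h+1$ and truncations occur at the endpoints of $I_h$. For $\beta<0$ we take the greedy rule from Appendix~B.2 of \citet{EV26}, which differs from their pseudocode.

One further point concerns the lower-order bonus term $4HB_h\alpha(n)/n$. Their displayed bonus has $\alpha^\star$ there. However, their concentration lemma for $\beta>0$ states this term with $\alpha$. Their certificate proof also needs $\alpha$, since it absorbs $2HB_h\alpha(n)/n$ into the bonus. We therefore use $\alpha$. Appendix~\ref{app:printed} shows that the displayed bonus works too, if the stopping threshold is multiplied by $4/5$.

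\begin{theorem}[Sample complexity]\label{thm:main}
Let $\beta\neq0$, $\varepsilon>0$, $\delta\in(0,1)$ and $\ell=\log(e^{10}\Lambda SAH/\eta)$. In every finite MDP, with probability at least $1-\delta$, \textsc{Entropic-BPI} returns an $\varepsilon$-optimal policy after
\begin{equation}\label{eq:main}
\tau\le2e^{22}\,\ell\,SAH\left(\frac{K(L+\ell)}{\eta^2}+\frac{\Lambda H(L+S\ell)}{\eta}\right)
\end{equation}
episodes. In particular, if $\varepsilon\le K/(|\beta|\Lambda HS)$, then on the same event
\begin{equation}\label{eq:small}
\tau\le8e^{22}\ell^2\,
\frac{e^{2|\beta|\varepsilon}}{(e^{|\beta|\varepsilon}-1)^2}\,
\frac{(e^{|\beta|G_{\max}}-1)^2}{e^{|\beta|G_{\max}}}\,
SAH\log\frac{3SAH}{\delta}.
\end{equation}
\end{theorem}

The bound \eqref{eq:small} is Theorem~4 of \citet{EV26}, with the squared logarithm that their appendix makes explicit. Their proof also ends with two terms, and takes $\varepsilon$ small enough for the first to dominate. Up to constants, their two terms are those of \eqref{eq:main} with $L+\ell$ and $L+S\ell$ increased to $(L+1)\ell$ and $(L+S)\ell$.

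Their appendix names the range $\varepsilon\le2/(|\beta|HS)$. When $K$ is of order $\Lambda$, \eqref{eq:main} gives \eqref{eq:small} on that whole range, up to a constant. In general the range must depend on $K$: scaling the rewards to zero sends the right side of \eqref{eq:small} to zero, whereas $\tau\ge1$.

\section{Proof of Theorem~\ref{thm:main}}

When $t$ and $(h,s,a)$ are fixed, we write $n,\gamma,B,b,c,p,\hp$ for the quantities attached to them. Functions written without a stage index belong to stage $h+1$. For $n\ge1$, put
\[
x=\alpha(n)/n,\qquad y=\alpha^\star(n)/n\le x.
\]
Let $\mathcal E_t$ be the event that, after $t$ episodes, every visited triple satisfies
\begin{equation}\label{eq:good}
\KL(\hp,p)\le x,\qquad |(\hp-p)Z^\star|\le2\sqrt y\,\sigma_p(Z^\star)+2By.
\end{equation}
These are standard bounds for independent samples. Appendix~\ref{app:conc} checks that they hold for all $t$ simultaneously with probability at least $1-2\delta/3$.

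\begin{lemma}[Comparison]\label{lem:tri}
Suppose $\KL(\hp,p)\le x$.
\begin{enumerate}
\item[(i)] If $0\le f\le B$, then $|pf-\hp f|\le\frac1H\min\{pf,\hp f\}+2HBx$.
\item[(ii)] If $f$ and $g$ take values in a common interval of length $B$, then
$|\sigma_p(f)-\sigma_{\hp}(g)|\le\sqrt{B\,\hp|f-g|}+B\sqrt x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $-\log u\ge2(1-\sqrt u)$, we have $\|\sqrt p-\sqrt{\hp}\|_2^2\le\KL(\hp,p)$. For any function $\psi$, the triangle inequality for the vectors $\psi\sqrt p$ and $\psi\sqrt{\hp}$ therefore gives
\[
\Bigl|\sqrt{p(\psi^2)}-\sqrt{\hp(\psi^2)}\Bigr|\le\|\psi\|_\infty\sqrt x.
\]
For (i), take $\psi=\sqrt f$. If $v$ is the smaller mean, the larger is at most $(\sqrt v+\sqrt{Bx})^2\le v+v/H+(H+1)Bx$. For (ii), take $\psi=f-k$ and minimize each square root over constants $k$ in the interval. This gives $|\sigma_p(f)-\sigma_{\hp}(f)|\le B\sqrt x$. Finally, $|\sigma_{\hp}(f)-\sigma_{\hp}(g)|\le\sigma_{\hp}(f-g)\le\sqrt{B\,\hp|f-g|}$.
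\end{proof}

\subsection{Confidence bounds and stopping rule}

\begin{lemma}[One interval]\label{lem:interval}
On $\mathcal E_t$, the greedy policy $\pi$ satisfies, for all $h$ and $s$,
\[
Z_h^\star(s)\in[\uZ_h(s),\oZ_h(s)]\subseteq I_h,
\qquad
\diam\bigl([\uZ_h(s),\oZ_h(s)]\cup\{Z_h^\pi(s)\}\bigr)\le G_h(s).
\]
\end{lemma}

\begin{proof}
At stage $H+1$ all four values equal $1$. Assume the claim at stage $h+1$ and fix $(s,a)$. Put $\bar c=b+\hp G/H$, so that $\bar c\ge c$. We first show that, at this pair,
\begin{equation}\label{eq:action}
U_h^\star\in[\uU_h,\oU_h]\subseteq I_h,
\qquad
\diam\bigl([\uU_h,\oU_h]\cup\{U_h^\pi\}\bigr)\le\min\{1,\gamma(\hp G+3\bar c)\}.
\end{equation}
If $n=0$, then $[\uU_h,\oU_h]=I_h$ and this is clear. Otherwise, combine \eqref{eq:good} with Lemma~\ref{lem:tri}(ii) and $|Z^\star-Z^\circ|\le\oZ-\uZ$:
\begin{align}
|(\hp-p)Z^\star|
&\le2\sqrt y\,\sigma_{\hp}(Z^\circ)+2\sqrt{By\,\hp(\oZ-\uZ)}+4Bx\notag\\
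&\le2\sqrt y\,\sigma_{\hp}(Z^\circ)+\tfrac1H\hp(\oZ-\uZ)+HBy+4Bx\ \le\ c.\label{eq:star}
\end{align}
Thus $\hp\uZ-c\le pZ^\star\le\hp\oZ+c$. Since $U_h^\star\in I_h$, the first half of \eqref{eq:action} follows.

The function $Z^\pi-Z^\star$ has constant sign, and its absolute value is at most $\min\{B,G\}$. By \eqref{eq:star} and Lemma~\ref{lem:tri}(i),
\begin{equation}\label{eq:pi}
|(\hp-p)Z^\pi|\le c+\tfrac1H\hp G+2HBx\le2\bar c.
\end{equation}
The three numbers $\hp\uZ$, $\hp\oZ$, $\hp Z^\pi$ are within $\hp G$ of one another. Replacing them by $\hp\uZ-c$, $\hp\oZ+c$, $pZ^\pi$ moves them by at most $\bar c$, $\bar c$, $2\bar c$, so the new numbers are within $\hp G+3\bar c$ of one another. Multiply by $\gamma$. Truncation only shrinks the interval and leaves everything in $I_h\subset[0,1]$. This proves \eqref{eq:action}.

Taking $\opt$ over actions gives the first claim at stage $h$. For the second, take $a=\pi_h(s)$. The last bound in \eqref{eq:action} is then $G_h(s)$, and $U_h^\pi=Z_h^\pi(s)$. Moreover $[\uZ_h(s),\oZ_h(s)]\subseteq[\uU_h,\oU_h]$, because the optimistic endpoints coincide and $\opt$ can only move the other endpoint inwards.
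\end{proof}

Suppose the algorithm stops at time $t$ and $\mathcal E_t$ holds. At $s_1$ we have $|Z_1^\pi-Z_1^\circ|\le G_1\le\eta Z_1^\circ$, so
\[
Z_1^\pi/Z_1^\circ\in[1-\eta,1+\eta]\subseteq[e^{-|\beta|\varepsilon},e^{|\beta|\varepsilon}].
\]
As $Z_1^\star$ lies between $Z_1^\pi$ and $Z_1^\circ$, we get $V_1^\star-V_1^\pi=|\log(Z_1^\star/Z_1^\pi)|/|\beta|\le\varepsilon$. The returned policy is therefore $\varepsilon$-optimal.

\subsection{Sample complexity}

Define the deterministic quantities
\[
N=e^\ell=\frac{e^{10}\Lambda SAH}{\eta},\qquad
m=e^{12}\left(\frac{K(L+\ell)}{\Lambda\eta}+H(L+S\ell)\right),\qquad
T=\lceil2mN\ell\rceil.
\]
The right side of \eqref{eq:main} equals $2mN\ell$, so our goal is $\tau<T$. Since $K\le\Lambda$, we have $m\le2e^2N(L/S+\ell)\le2e^2N\ell e^{L/S}$. Using $T\le3mN\ell$ and $\ell\ge10$, we obtain $8eT\le48e^3\ell^2N^2e^{L/S}\le N^4e^{L/S}$. Hence
\begin{equation}\label{eq:rates}
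\alpha^\star(n)\le4(L+\ell),\qquad\alpha(n)\le4(L+S\ell)\qquad\text{for }n<T.
\end{equation}
If episode $t+1$ has trajectory $(s_h,a_h)_{h\le H}$, define its \emph{charge} by
\[
X_t=\sum_{h=1}^H\min\Bigl\{1,\frac{m}{n_h^t(s_h,a_h)}\Bigr\}\in[0,H],\qquad\text{where }m/0=\infty.
\]
Let $\mathcal F_t$ be the history of the first $t$ episodes.

\begin{lemma}[Stop or explore]\label{lem:explore}
For $t<T$, on the event $\mathcal E_t\cap\{\tau>t\}$, we have $\E[X_t\mid\mathcal F_t]\ge2SAH/N$.
\end{lemma}

\begin{proof}
We condition on $\mathcal F_t$ throughout. Put $z=Z_1^\pi(s_1)\ge1/\Lambda$ and $w_h=\prod_{i<h}\gamma_i(s_i,a_i)\le1$. Let $\sigma_h$ be the standard deviation of $Z_{h+1}^\pi$ under $p_h(\cdot\mid s_h,a_h)$.

The sequence $w_hZ_h^\pi(s_h)$ is a martingale that starts at $z$ and ends at $w_{H+1}$. The final value is a constant multiple of $e^{\beta R}$, where $R\in[0,G_{\max}]$ is the return. So it lies in an interval $[\lambda,\mu]$ with $\mu/\lambda=e^{|\beta|G_{\max}}$. By orthogonality of martingale increments,
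\begin{equation}\label{eq:var}
\E\sum_{h=1}^Hw_{h+1}^2\sigma_h^2=\Var(w_{H+1})\le(\mu-z)(z-\lambda)
=\lambda\mu z^2\Bigl(\frac1z-\frac1\mu\Bigr)\Bigl(\frac1\lambda-\frac1z\Bigr)\le\frac{Kz^2}{4}.
\end{equation}
The first inequality is $\E(\mu-w_{H+1})(w_{H+1}-\lambda)\ge0$ \citep{BD00}. The second uses $uv\le(u+v)^2/4$ and $(\mu-\lambda)^2/(\lambda\mu)=K$.

Now consider one step with $n\ge1$. Lemma~\ref{lem:interval} gives $|Z^\pi-Z^\circ|\le G$. By Lemma~\ref{lem:tri}(ii) and $B\le1$,
\[
b\le\sqrt{8y}\,\bigl(\sigma_h+\sqrt{\hp G}+\sqrt x\bigr)+9Hx\le3\sqrt y\,\sigma_h+\tfrac1H\hp G+14Hx.
\]
Insert this in the definition of $G_h$. Lemma~\ref{lem:tri}(i), applied with range $1$, gives $\hp G\le(1+\frac1H)pG+2Hx$, and so
\[
G_h(s_h)\le\gamma\Bigl(\bigl(1+\tfrac6H\bigr)\hp G+9\sqrt y\,\sigma_h+42Hx\Bigr)
\le\gamma\Bigl(e^{7/H}pG+9\sqrt y\,\sigma_h+56Hx\Bigr).
\]
Multiply by $w_h$ and use $9\sqrt y\,w_{h+1}\sigma_h\le\theta w_{h+1}^2\sigma_h^2+81y/(4\theta)$ with $\theta=\eta/(e^7Kz)$. (If $K=0$, then $\sigma_h=0$ almost surely by \eqref{eq:var}. In that case drop both terms and set $\theta=0$.) By \eqref{eq:rates} and $\Lambda z\ge1$, we have $81y/(4\theta)+56Hx\le\Lambda z\,m/n$. Therefore
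\begin{equation}\label{eq:step}
w_hG_h(s_h)\le e^{7/H}w_{h+1}\,pG+\theta w_{h+1}^2\sigma_h^2+\Lambda z\min\{1,m/n\}.
\end{equation}
We may take the minimum because the left side is at most $1\le\Lambda z$. For the same reason, \eqref{eq:step} also holds when $n=0$.

Since $\E[w_{h+1}\,pG]=\E[w_{h+1}G_{h+1}(s_{h+1})]$, we can take expectations in \eqref{eq:step} and iterate over $h$. With \eqref{eq:var}, this yields
\[
G_1(s_1)\le\eta z/4+e^7\Lambda z\,\E X_t.
\]
On the other hand, the algorithm has not stopped, so $z\le Z_1^\circ(s_1)+G_1(s_1)\le2G_1(s_1)/\eta$. Together these give $\E X_t\ge\eta/(4e^7\Lambda)\ge2SAH/N$.
\end{proof}

It remains to compare this with the total charge. Set $X_t=0$ for $t\ge\tau$. Successive visits to a given triple $(h,s,a)$ see the counts $0,1,2,\dots$, so on every run
\begin{equation}\label{eq:budget}
\frac1H\sum_{t<T}X_t\le SA\sum_{n=0}^{T-1}\min\Bigl\{1,\frac mn\Bigr\}
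\le SA\Bigl(1+m+m\log\frac Tm\Bigr)\le SAm(2\ell-1).
\end{equation}
The last step uses $T/m\le3\ell e^\ell$ and $\ell\ge10$.

Let $J_t$ be the indicator of $\mathcal E_t\cap\{\tau>t\}$, which is $\mathcal F_t$-measurable, and let $J=\prod_{t<T}J_t$. Since $e^{-u}\le1-u/2$ on $[0,1]$, Lemma~\ref{lem:explore} gives $\E[J_te^{-X_t/H}\mid\mathcal F_t]\le e^{-SA/N}$ for $t<T$. By \eqref{eq:budget} and the tower property,
\[
e^{-SAm(2\ell-1)}\,\mathbb P(J=1)\le\E\prod_{t<T}J_te^{-X_t/H}\le e^{-SAT/N}\le e^{-2SAm\ell}.
\]
Thus $\mathbb P(J=1)\le e^{-SAm}\le\delta/3$. With probability at least $1-\delta$, all the events $\mathcal E_t$ hold and $J=0$. In that case $\tau<T$ and the returned policy is $\varepsilon$-optimal, which proves \eqref{eq:main}.

Finally, let $\varepsilon\le K/(|\beta|\Lambda HS)$. Then $\eta\le|\beta|\varepsilon\le K/(\Lambda HS)$, so the second term of \eqref{eq:main} is at most the first. The bound \eqref{eq:small} follows from $L+\ell\le2L\ell$ and $1/\eta=e^{|\beta|\varepsilon}/(e^{|\beta|\varepsilon}-1)$. \qed

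\section{Discussion and Conclusions}

The proof uses little about the entropic criterion beyond a linear recursion with weights in $(0,1]$. The product of the weights has relative variance at most $K/4$, which produces the leading term. Its mean is at least $1/\Lambda$, which produces the lower-order term. The sign of $\beta$ only decides which endpoint of the confidence interval is optimistic. We have not optimized the constants. As in the original analysis, the lower-order term depends on $e^{|\beta|H}$ even when $G_{\max}$ is much smaller than $H$.

\appendix

\section{Concentration events}\label{app:conc}

We use two classical inequalities.
\begin{itemize}
\item \citet{Vil39}: a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.
\item \citet[Theorem~1.6]{Fre75}, in the independent case: let $\xi_i$ be i.i.d.\ and centered, with $|\xi_i|\le B$ and variance $\sigma^2$. Then $\max_{n\le k}|\sum_{i\le n}\xi_i|>\sigma\sqrt{2ku}+2Bu$ with probability at most $2e^{-u}$.
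\end{itemize}
For each $(h,s,a)$, draw in advance an i.i.d.\ sequence $Y_1,Y_2,\dots$ with law $p=p_h(\cdot\mid s,a)$, and let the $i$th visit lead to $Y_i$. This does not change the law of the interaction. Since $2SAHe^{-L}=2\delta/3$, it suffices to show that each inequality in \eqref{eq:good} holds for all $n\ge1$ with probability at least $1-e^{-L}$.

\paragraph{The KL bound.}
We use the mixture argument of \citet{Jon20}. Let $M_n=\int\prod_{i\le n}\frac{q(Y_i)}{p(Y_i)}\,dq$, where $dq$ is the uniform probability on the simplex. This is a nonnegative supermartingale with $M_0=1$. If state $j$ occurs $n_j$ times among $Y_1,\dots,Y_n$, the Dirichlet integral gives
\[
\int\prod_jq_j^{n_j}\,dq=\binom{n+S-1}{S-1}^{-1}\binom{n}{n_1,\dots,n_S}^{-1}\ge(n+1)^{-S}\prod_j\hp_j^{\,n_j},
\]
because a multinomial probability is at most $1$. Hence $M_n\ge(n+1)^{-S}e^{n\KL(\hp,p)}$. Apply Ville's inequality with $u=L$.

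\paragraph{The Bernstein bound.}
Take $\xi_i=Z^\star_{h+1}(Y_i)-pZ^\star_{h+1}$. For each $j\ge0$, apply Freedman's inequality with $k=2^{j+1}$ and $u=\alpha^\star(2^j)$. When $2^j\le n<2^{j+1}$, we have $k\le2n$ and $u\le\alpha^\star(n)$, which gives the second bound in \eqref{eq:good}. The total failure probability is at most $\sum_{j\ge0}2e^{-L}/(8e\,2^j)\le e^{-L}$.

\section{The smaller bonus}\label{app:printed}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the choice between $\alpha$ and $\alpha^\star$ discussed in Section~\ref{sec:alg} affects only a constant.

\begin{proposition}
Replace $(4H+5)\alpha(n)$ in \eqref{eq:bonus} by $4H\alpha^\star(n)+5\alpha(n)$, and use the stopping threshold $\eta'=4\eta/5$. With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-optimal policy and \eqref{eq:main} holds with $\eta'$ in place of $\eta$, including in $\ell$.
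\end{proposition}

\begin{proof}
Work on $\mathcal E_t$. Estimate \eqref{eq:star} remains valid. The conclusions $Z_h^\star\in[\uZ_h,\oZ_h]\subseteq I_h$ and $\oZ_h-\uZ_h\le G_h$ did not use \eqref{eq:pi}, so they still hold. Put $u_h=|Z_h^\circ-Z_h^\star|$ and $d_h=|Z_h^\star-Z_h^\pi|$, so that $u_h+d_h=|Z_h^\circ-Z_h^\pi|$.

For $0\le h\le H$ and $v\in[0,B_h]$, let $\phi_h(v)=-5B_h\log(1-v/(5B_h))$, with $\phi_h(0)=0$ if $B_h=0$. This function is convex with slope in $[1,\frac54]$, and $\phi_{h-1}\le\phi_h$ on $[0,B_h]$. Jensen's inequality gives $\hp\log g\le\log pg+\KL(\hp,p)$ for positive $g$. Taking $g=1-d/(5B)$, we obtain
\[
\phi_h(pd)\le\hp\,\phi_h(d)+5Bx\le\hp\,\phi_h(d)+\bar c,
\]
which is also trivially true if $B=0$.

We show by backward induction that $\frac54u_h+\phi_{h-1}(d_h)\le\frac54G_h$. This is clear at stage $H+1$ and wherever $G_h(s)=1$. Otherwise let $a=\pi_h(s)$ and $\Delta=|Z_h^\star(s)-U_h^\star(s,a)|$. Then $d_h(s)=\Delta+\gamma\,pd$, and \eqref{eq:star} gives $u_h(s)+\Delta\le\gamma(\hp u+2\bar c)$. Hence
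\[
\tfrac54u_h+\phi_{h-1}(d_h)
\le\tfrac54(u_h+\Delta)+\gamma\phi_h(pd)
\le\gamma\Bigl(\hp\bigl(\tfrac54u+\phi_h(d)\bigr)+\tfrac72\bar c\Bigr)
\le\tfrac54\gamma(\hp G+3\bar c)=\tfrac54G_h.
\]
Thus $|Z_h^\circ-Z_h^\pi|\le\frac54G_h$. At stopping, $|Z_1^\circ-Z_1^\pi|\le\eta Z_1^\circ$ at $s_1$, so the policy is $\varepsilon$-optimal as before.

For the stopping time, repeat the proof of Lemma~\ref{lem:explore} with $\eta'$. The factor $\frac54$ changes the constants $14,42,56$ to $15,45,59$, which the choice of $m$ still covers. The last step becomes $z\le9G_1(s_1)/(4\eta')$, and so $\E X_t\ge(\frac49-\frac14)\eta'/(e^7\Lambda)\ge2SAH/N$. The rest of the argument is unchanged.
\end{proof}

\end{document}
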